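\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{The Exact High-Dimensional Approximation Ratio of\\
Uniformly Rotated Coordinate-wise Median for $p\ge 4/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniformly rotated coordinate-wise median is the strategyproof facility location rule that takes medians along the axes of a uniformly random orthonormal frame. Let $\alpha_{p,d}$ be its worst-case expected approximation ratio in $\R^d$ when the social cost is the $L_p$ norm of the agents' Euclidean distances. Song determined $\alpha_{p,2}$ for $1<p<2$ and asked for a higher-dimensional counterpart of the inequality behind that result. We give one, and prove that for every finite $p\ge4/3$,
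\[
 \lim_{d\to\infty}\alpha_{p,d}=\max\{\sqrt2,\;2^{1-1/p}\}.
\]
For $4/3\le p\le2$ the upper bound $\sqrt2$ holds in every dimension and is tight up to $O(1/d)$. For $2<p<\infty$ the ratio is within $O_p(d^{-1/2})$ of its limit. Without rotation, these limits are exceeded at $p=4/3$ and at every $p>4$. The proof deletes agents so as to compare the median with that of a smaller profile, to which the Gaussian Poincar\'e inequality applies. We do not determine the limit for $1\le p<4/3$, or the exact value of $\alpha_{p,d}$ in a fixed dimension.
\end{abstract}

\section{Introduction}

Suppose that $n$ agents report points of $\R^d$, and that one facility is to be placed without payments. Each agent wants the facility near its own point. Taking the median of each coordinate makes truthful reporting optimal, but the quality of the result depends on the choice of axes. Uniformly rotated coordinate-wise median (URCM) draws the axes at random, independently of the reports. We evaluate a location $y$ on a profile $X=(x_1,\dots,x_n)$ by
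\[
 C_p(X;y)=\Bigl(\sum_{i=1}^n|x_i-y|^p\Bigr)^{1/p},
\]
where $|\cdot|$ is Euclidean length. We write $\alpha_{p,d}$ for the worst-case ratio between the expected cost of URCM and the minimum cost.

\subsection{The remaining gap}

The planar case is understood. Barak~\cite{barak} showed that $\alpha_{1,2}=4/\pi$. Song~\cite{song}, matching a lower bound of Chan, Lin, and Wang~\cite{chan}, showed that
\begin{equation}\label{eq:plane}
 \alpha_{p,2}=\frac{2^{2-1/p}}{\pi}\int_0^{\pi/2}(\cos^p\theta+\sin^p\theta)^{1/p}\,d\theta
 \qquad(1<p<2).
\end{equation}
For $p\ge2$ the planar ratio is $2^{1-1/p}$, with or without rotation~\cite{chan,hastings}.

In higher dimensions the ratio was known at isolated exponents. Hastings~\cite{hastings} proved dimension-free bounds for fixed axes, and these apply to every realization of URCM. They equal $2^{1-1/p}$ at $p=2$ and $p=4$. They are at most $1+2^{1/p}$ for the other $p<4$, and at most $1+\sqrt2$ for $p>4$. For the maximum cost, Barak and Talgam-Cohen~\cite{btc} proved that URCM has ratio $2$ in every dimension, whereas fixed axes give $1+\sqrt2$ in the limit. At $p=1$ it is known that $\sqrt2-O(d^{-1/2})\le\alpha_{1,d}\le\sqrt{6\sqrt3-8}\approx1.547$~\cite{barak,gj}, and Barak conjectures that $\sqrt2$ is the correct limit.

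The proof of~\eqref{eq:plane} averages an inequality that compares the median with an arbitrary reference point. That inequality is two-dimensional, and \cite{song} leaves open whether it has an analogue in $\R^d$.

\subsection{Result and proof idea}

We prove that
\begin{equation}\label{eq:main}
 \lim_{d\to\infty}\alpha_{p,d}=\max\{\sqrt2,\;2^{1-1/p}\}
 \qquad\text{for }4/3\le p<\infty .
\end{equation}
The right-hand side is the ratio of the unrotated median in the plane~\cite{chan,hastings}. In this range, therefore, a random frame in high dimension performs asymptotically as well as a fixed frame in two dimensions.

The main step is a reference-point inequality that holds in every dimension. Let $a_i$ be the root-mean-square distance from agent $i$ to the output, and let $r_i$ be its distance to any fixed point. Then
\[
 \Bigl(\sum_i a_i^p\Bigr)^{1/p}\le\max\{\sqrt2,\;2^{1-1/p}\}\Bigl(\sum_i r_i^p\Bigr)^{1/p}
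 \qquad(4/3\le p<\infty).
\]
This cannot be proved one frame at a time, since it fails for fixed axes (Section~\ref{sec:fixed}).

To use the randomness, we regard the median of the projections onto a direction $g$ as a function $f(g)$. The Poincar\'e inequality bounds the size of $f$ by the size of its gradient, which is the location of the median agent. For finite $p$ this is not directly useful. One very distant agent can control the gradient while contributing almost nothing to the normalized cost.

We therefore delete distant agents, and pay for each deletion by also deleting an agent that is usually on the near side of the median. In the directions where these deletions push the median outward, the new median is at least as large as the old one. Its gradient is now bounded, so the Poincar\'e inequality limits how often this can happen. The conclusion is that agents who pay much for the median are matched by agents who pay much for the reference point. For $p\ge2$ this finishes the proof in a few lines. For $p<2$ we also use that the nonlinear part of an odd function has Hermite degree at least three.

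\subsection{Related work and scope}

Median rules as strategyproof mechanisms go back to Moulin~\cite{moulin}, and the approximation viewpoint to Procaccia and Tennenholtz~\cite{pt}. The ratio $2^{1-1/p}$ on the line is due to Feigenbaum, Sethuraman, and Ye~\cite{fsy}. Goel and Hann-Caruthers~\cite{ghc} analyzed the planar median and suggested a uniform rotation.

Several of our ingredients come from earlier work. Applying the Gaussian Poincar\'e inequality to the directional median is the idea of Barak and Talgam-Cohen~\cite{btc}. They use it for the maximum cost, where all agents lie in a ball of optimal radius and no deletion is needed. Lemma~\ref{lem:count} is a Hilbert-space form of the per-agent estimates of Gravin and Jia~\cite{gj}. Summing a pointwise inequality against the median counts is also the method of~\cite{song}, and majorization is used for fixed axes in~\cite{hastings}. The lower-bound profile for $p\le2$ is the two-cluster-and-outlier construction of~\cite{barak,chan}. Our contribution is the deletion inequality (Lemma~\ref{lem:delete}) and the sharp bounds derived from it.

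We do not claim that rotation is needed at every exponent in~\eqref{eq:main}; at $p=2$ and $p=4$ it is not. In the plane, \eqref{eq:plane} remains the sharper statement. Our results do not cover $1\le p<4/3$, so Barak's conjecture remains open.

\section{Model and Main Theorem}\label{sec:model}

Fix $d\ge2$ and a profile $X\in(\R^d)^n$, with repetitions allowed. A \emph{median} of a real sample is a number such that at least half of the sample is no larger and at least half is no smaller. For each unit vector $u$, let $f(u)$ be a median of $\ip{x_1}{u},\dots,\ip{x_n}{u}$. URCM draws a Haar-distributed orthonormal frame $u_1,\dots,u_d$ and returns
\[
 m=\sum_{j=1}^d f(u_j)\,u_j .
\]
Exchanging two frame vectors does not change $m$, so it does not matter whether the frame is drawn from $O(d)$ or $SO(d)$. We use $O(d)$.

With the lower median, the rule is strategyproof for every realized frame~\cite{barak,song}. Our upper bounds hold for every measurable choice of $f(u)$ within the median interval. Our lower bounds use odd $n$, where the median is unique. With $\OPT_p(X)=\min_yC_p(X;y)$, put
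\[
 \alpha_{p,d}=\sup_{n\ge1}\ \sup_{X:\OPT_p(X)>0}\frac{\E\,C_p(X;m)}{\OPT_p(X)} .
\]
The \emph{ex-ante ratio} is defined in the same way, with numerator $(\sum_i(\E|x_i-m|)^p)^{1/p}$.

\begin{theorem}[Approximation ratio]\label{thm:main}
Let $d\ge2$.
\begin{enumerate}
\item[(a)] If $4/3\le p\le2$, then
\[
 \sqrt2\,\frac{d}{d+2}\le\alpha_{p,d}\le\sqrt2 .
\]
The lower bound holds for all $1\le p\le2$.
\item[(b)] If $2<p<\infty$, there is a constant $c_p$, depending only on $p$, such that
\[
 2^{1-1/p}\le\alpha_{p,d}\le2^{1-1/p}+c_p\,d^{-1/2}.
\]
\item[(c)] If $2\le p<\infty$, the ex-ante ratio is exactly $2^{1-1/p}$.
\end{enumerate}
\end{theorem}

\section{A Dimension-free Rotated Median Inequality}\label{sec:median}

Write $t_+=\max\{t,0\}$.

\begin{theorem}[Reference-point inequality]\label{thm:reference}
Let $o\in\R^d$, and put $r_i=|x_i-o|$ and $a_i=(\E|x_i-m|^2)^{1/2}$.
\begin{enumerate}
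\item[(i)] For every $\tau\ge0$,
\[
 2\sum_i\bigl(a_i^2/4-\tau\bigr)_+\le\sum_i\bigl(r_i^2-\tau\bigr)_+ .
\]
Consequently $\sum_ia_i^p\le2^{p-1}\sum_ir_i^p$ for $2\le p<\infty$.
\item[(ii)] For $4/3\le p\le2$, we have $\sum_ia_i^p\le2^{p/2}\sum_ir_i^p$.
\end{enumerate}
\end{theorem}

\subsection{Gaussian form and median counts}

Translate $o$ to the origin, and extend $f$ to $\R^d$ by positive homogeneity. Let $g$ have the standard Gaussian law $\gamma$ on $\R^d$, let $\norm\cdot$ be the norm of $L^2(\gamma)$, and put $\ell_i(g)=\ip{x_i}{g}$. Each $u_j$ is uniform on the sphere and $\E|g|^2=d$. Hence
\[
 a_i^2=\sum_j\E\bigl(\ell_i(u_j)-f(u_j)\bigr)^2=\norm{\ell_i-f}^2,
 \qquad r_i=\norm{\ell_i}.
\]
If $\norm f=0$, then $a_i=r_i$ and the theorem is immediate. Otherwise rescale so that $\norm f=1$. Write
\[
 f(g)=\ip vg+f^\perp(g),\qquad v=\E[f(g)\,g],\qquad
 \sigma^2=\norm{f^\perp}^2=1-|v|^2 .
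\]
The function $f^\perp$ is orthogonal to all linear functions. Therefore
\begin{equation}\label{eq:triangle}
 a_i^2=1+r_i^2-2\ip v{x_i},\qquad |1-r_i|\le a_i\le1+r_i .
\end{equation}

Let $\mu$ be the probability measure $f^2\,d\gamma$. It is carried by $\{f\ne0\}$, and we work on that set. Define
\[
 H_i=\{g:\ell_i(g)/f(g)\ge1\},\qquad z_i=1-2\mu(H_i).
\]
Thus $H_i$ consists of the directions in which agent $i$ is at or beyond the median, as seen from the origin. Every $g$ lies in at least $n/2$ of the sets $H_i$.

We also use the abbreviations
\begin{equation}\label{eq:abbr}
 A_i=\frac{a_i^2}2,\qquad R_i=\min\{r_i^2,\,1+2A_i\},\qquad
 q_i=\frac{1-R_i}{2\sqrt{A_i}},\qquad \zeta_i=A_i-R_i+q_i^2 .
\end{equation}
If $A_i=0$, then $R_i=1$ by~\eqref{eq:triangle}, and we set $q_i=0$. For $A_i>0$, expansion gives
\begin{equation}\label{eq:zeta}
 \zeta_i=\frac{(1+2A_i-R_i)^2}{4A_i}-1 .
\end{equation}

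\begin{lemma}[Counting bounds]\label{lem:count}
We have $\sum_iz_i\le0$, and $z_i\ge\zeta_i\ge a_i^2/2-r_i^2$ for every $i$.
\end{lemma}
\begin{proof}
The first claim follows by integrating $\sum_i\ind_{H_i}\ge n/2$ against $\mu$. The inequality $\zeta_i\ge a_i^2/2-r_i^2$ is clear from~\eqref{eq:abbr}. If $A_i=0$ or $r_i^2\ge1+2A_i$, then $\zeta_i=-1\le z_i$.

In the remaining case, $t=(1+2A_i-R_i)/(4A_i)$ is positive. On $H_i$ we have $|f+t(\ell_i-f)|\ge|f|$, so
\[
 \mu(H_i)\le\norm{f+t(\ell_i-f)}^2
 =1-t(1+2A_i-R_i)+2t^2A_i=\frac{1-\zeta_i}2 .\qedhere
\]
\end{proof}

\subsection{Deleting agents}

We use the following standard facts~\cite{bogachev}. If $h$ is Lipschitz and $h=\sum_kh_k$ is its Hermite expansion, then $h_1(g)=\ip{\E\nabla h}{g}$ and $\E|\nabla h|^2=\sum_kk\norm{h_k}^2$. If $h$ is odd, only odd $k$ occur. With $h^\perp=h-h_1$, this gives
\begin{equation}\label{eq:poincare}
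 \norm h^2+2\norm{h^\perp}^2\le\E|\nabla h|^2 .
\end{equation}
Give each agent a score, using either one of the following two rules for all agents:
\begin{equation}\label{eq:scores}
 w_i=r_i^2\qquad\text{or}\qquad
 w_i=\frac{1+r_i^2-A_i}2+\frac{\sigma^2}8 .
\end{equation}

\begin{lemma}[Strict majorities]\label{lem:majority}
Let $I$ be a nonempty set of agents. Let $\Omega$ be the set of directions that lie in $H_i$ for more than half of the $i\in I$. For either score, $\mu(\Omega)\le\max_{i\in I}w_i$.
\end{lemma}
\begin{proof}
Let $h(g)$ be the midpoint of the median interval of $(\ell_i(g))_{i\in I}$. This function is odd, continuous, and piecewise linear. Almost everywhere, its gradient is the average of two points of $\{x_i:i\in I\}$, possibly equal. On $\Omega$ the majority is strict, so $h/f\ge1$ there.

For the first score, \eqref{eq:poincare} gives
\[
 \mu(\Omega)\le\norm h^2\le\E|\nabla h|^2\le\max_{i\in I}r_i^2 .
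\]
For the second, $|f+h|\ge2|f|$ on $\Omega$. Moreover, $\E[fh]\le\ip v{\E\nabla h}+\sigma\norm{h^\perp}$. Using~\eqref{eq:poincare} and then convexity,
\begin{align*}
 4\mu(\Omega)\le\norm{f+h}^2
 &\le\E\bigl[1+2\ip v{\nabla h}+|\nabla h|^2\bigr]
      +2\sigma\norm{h^\perp}-2\norm{h^\perp}^2\\
 &\le\max_{i\in I}\bigl(1+2\ip v{x_i}+r_i^2\bigr)+\sigma^2/2 .
\end{align*}
By~\eqref{eq:triangle}, the last expression is $4\max_{i\in I}w_i$.
\end{proof}

\begin{lemma}[Deletion inequality]\label{lem:delete}
For either score, every set $S$ of agents, and every $\tau\ge0$,
\begin{equation}\label{eq:delete}
 \sum_{i\in S}(z_i-\tau)\le\sum_{i\notin S}\bigl(\min\{1,w_i\}-\tau\bigr)_+ .
\end{equation}
\end{lemma}
\begin{proof}
Put $N=\sum_{i\in S}(1-2\cdot\ind_{H_i})$. This function is integer-valued and at most $|S|$, so
\[
 \sum_{i\in S}z_i=\int N\,d\mu\le\sum_{j=1}^{|S|}\mu(N\ge j).
\]
List the scores of the agents outside $S$ as $w_{(1)}\ge w_{(2)}\ge\cdots$. Fix $j$. Let $T$ consist of $S$ and the first $j-1$ agents on this list, or the whole list if it is shorter.

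If $N(g)\ge j$, then $\sum_{i\in T}(1-2\cdot\ind_{H_i}(g))\ge j-(j-1)>0$. Hence $g$ lies in $H_i$ for fewer than $|T|/2$ agents of $T$. Since it does so for at least $n/2$ agents in all, it does so for more than $(n-|T|)/2$ agents outside $T$.

If no agent lies outside $T$, this is impossible, and $\mu(N\ge j)=0\le\tau$. Otherwise Lemma~\ref{lem:majority} gives
\[
 \mu(N\ge j)\le\min\{1,w_{(j)}\}\le\tau+\bigl(\min\{1,w_{(j)}\}-\tau\bigr)_+ .
\]
Summing over $j$ proves~\eqref{eq:delete}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reference}(i)]
Take the first score and $S=\{i:a_i^2/4>\tau\}$. Lemmas~\ref{lem:count} and~\ref{lem:delete} give
\[
 \sum_{i\in S}\bigl(a_i^2/2-r_i^2-\tau\bigr)\le\sum_{i\notin S}(r_i^2-\tau)_+ .
\]
Add $\sum_{i\in S}(r_i^2-\tau)$ to both sides. The left side becomes $2\sum_i(a_i^2/4-\tau)_+$, and the right side is at most $\sum_i(r_i^2-\tau)_+$.

The case $p=2$ is $\tau=0$. For $p>2$, integrate using
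\[
 t^{p/2}=\frac p2\Bigl(\frac p2-1\Bigr)\int_0^\infty(t-\tau)_+\,\tau^{p/2-2}\,d\tau
\]
to obtain $2\sum_i(a_i/2)^p\le\sum_ir_i^p$.
\end{proof}

\subsection{The pointwise inequality at $p=4/3$}

In this subsection we fix one agent and omit its index. Define
\[
 K(t)=t-\tfrac32t^{2/3}+\tfrac12,\qquad \psi(t)=\tfrac1{18}t_+^2,\qquad D=R-A .
\]
Then $K(1)=K'(1)=0$, and $K''(t)=\frac13t^{-4/3}$ is positive and decreasing. The quantity to be controlled is the excess
\begin{equation}\label{eq:excess}
 E=\tfrac32\bigl(A^{2/3}-R^{2/3}\bigr)-\zeta=K(R)-K(A)-q^2 .
\end{equation}
If $E$ were never positive, Lemma~\ref{lem:count} alone would prove the theorem. The next two lemmas bound the negative and the positive excesses in a form that Lemma~\ref{lem:delete} can compare.

\begin{lemma}[Negative excess]\label{lem:negative}
If $D>0$, then $E\le-\psi(\min\{1,D\})$.
\end{lemma}
\begin{proof}
There are four regions.

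\emph{$R\le1$.} Here $K'(R)\le0$, and $K''\ge1/3$ on $(0,1]$. Thus $-E\ge K(A)-K(R)\ge D^2/6$.

\emph{$A\le1<R$.} Here $K(A)\ge(1-A)^2/6$, $K(R)\le(R-1)^2/6$, and $q^2\ge(R-1)^2/4$. By Cauchy--Schwarz,
\[
 -E\ge\frac{(1-A)^2}6+\frac{(R-1)^2}{12}\ge\frac{D^2}{18}.
\]

\emph{$1<A\le5/2$.} Put $e=A-1$. On this interval $A^{2/3}\ge(A+1)/2$, by concavity and the values at the endpoints. This says that $K'(A)\le e/(2A)$. Also $K''\le1/(3A)$ on $[A,\infty)$. Hence
\[
 -AE\ge\frac{(e+D)^2}4-\frac{eD}2-\frac{D^2}6
 =\frac{e^2}4+\frac{D^2}{12}\ge\frac{1+e}{18}\min\{1,D\}^2 ,
\]
where the last step uses $9e^2-2e+1\ge0$. Divide by $A=1+e$.

\emph{$A>5/2$.} Put $c=(1+2A)^{-1/3}$. Since $R\le1+2A$, we have $\frac32(R^{2/3}-A^{2/3})\ge cD$. By~\eqref{eq:zeta},
\[
 \zeta=\frac{(A+1-D)^2}{4A}-1\ge c(A+1-D)-c^2A-1 .
\]
Adding the two estimates gives $-E\ge(1-c)(cA-1)$. Both factors increase with $A$. At $A=5/2$ they are positive and their product exceeds $0.16>1/18$.
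\end{proof}

\begin{lemma}[Positive excess]\label{lem:positive}
If $D\le0$, then $E\le\psi(Z)$, where $Z=2\zeta-1-\sigma^2/4$.
\end{lemma}
\begin{proof}
Here $R=r^2$ and $A>0$. If $r\ge1$, then $K(R)\le K(A)$ and $E\le0$. If $r=0$, then $A=1/2$ and $E=-K(1/2)<0$. So assume $0<r<1$, and define
\[
 \eta(r)=r+\tfrac12r^2-\tfrac32r^{4/3},\qquad \kappa(r)=\frac{\eta(r)}{(1-r)^2},
\]
so that $K(r^2)=(1-r)^2(\kappa(r)+\frac12)$. The function $r\mapsto K(r^2)$ has a double zero at $1$, and its second derivative $2-\frac23r^{-2/3}$ is increasing. By Taylor's formula, $\kappa$ is increasing, from $\kappa(0)=0$ to the limit $1/6$ at $r=1$.

\emph{The range $3/4\le r<1$.} By~\eqref{eq:triangle}, $A\le2$. The quotient $K(A)/(A-1)^2$ is decreasing and $K(2)>1/9$, so $K(A)\ge(A-1)^2/9$. With $Y=(1-r^2)^2/4$, we have $q^2=Y/A\ge Y-Y(A-1)$. Maximizing over $A$ gives
\[
 E\le\tfrac23(1-r)^2-Y+\tfrac94Y^2
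 =Y\Bigl(\frac8{3(1+r)^2}-1+\frac9{16}(1-r^2)^2\Bigr).
\]
The bracket decreases with $r$ and is less than $-0.02$ at $r=3/4$. Thus $E\le0$.

\emph{The range $0<r<3/4$: reduction to one variable.} Define $\xi\in[0,1/2)$ by $a^2=(1+r)^2(1-2\xi)$. Dropping the term $-K(A)\le0$ from~\eqref{eq:excess} gives
\begin{equation}\label{eq:Exi}
 E\le(1-r)^2\Bigl(\kappa-\frac{\xi}{1-2\xi}\Bigr).
\end{equation}
Put $s=-\ip vx/r$, so that $|s|\le|v|\le1$. Then $a^2=1+r^2+2rs$ and $1-s=\xi(1+r)^2/r$. It follows that
\[
 \sigma^2\le1-s^2\le\frac{2\xi(1+r)^2}r .
\]
Next, $2a^2-(1+s)(1+r)^2=(1-s)(1-r)^2\ge0$. Together with~\eqref{eq:zeta}, this gives
\[
 \frac{1-\zeta}2=\frac{r^2(1-s^2)}{a^2}\le\frac{2r^2(1-s)}{(1+r)^2}=2r\xi .
\]
Combining the two bounds,
\begin{equation}\label{eq:Zxi}
 Z\ge1-P\xi,\qquad P=P(r)=8r+\frac{(1+r)^2}{2r}.
\end{equation}

We may assume $E>0$. Then~\eqref{eq:Exi} forces $\xi<\kappa/(1+2\kappa)$, and so $1/(1-2\xi)<1+2\kappa$. Let $c$ be either $1$ or $1+2\kappa$, and put $\lambda=c\xi/\kappa\in[0,1)$. For both choices, \eqref{eq:Exi} and~\eqref{eq:Zxi} give
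\[
 E\le c\,\eta\,(1-\lambda),\qquad Z\ge1-(\kappa P/c)\lambda .
\]
If $\kappa P/c\le M\le1$, then $Z\ge(1-M)+M(1-\lambda)\ge0$, and hence $Z^2\ge4M(1-M)(1-\lambda)$. It therefore suffices to find $c$ and $M\le1$ with
\begin{equation}\label{eq:criterion}
 \kappa P/c\le M,\qquad 18\,c\,\eta\le4M(1-M).
\end{equation}

\emph{Verification of~\eqref{eq:criterion}.} The following choices work.
\[
\begin{array}{c|c|c|c|c}
 r&c&M&18c\eta\le&4M(1-M)\ge\\\hline
 (0,\,0.45]&1&0.67&0.86&0.88\\
 {}[0.45,\,0.60]&1+2\kappa&0.72&0.78&0.80\\
 {}[0.60,\,0.70]&1+2\kappa&0.85&0.49&0.51\\
 {}[0.70,\,0.75]&1+2\kappa&0.91&0.30&0.32
\end{array}
\]
To check them, use these upper bounds, obtained by direct evaluation.
\[
\begin{array}{c|cccc}
 r&0.45&0.60&0.70&0.75\\\hline
 \eta&0.0340&0.0210&0.0128&0.0092\\
 \kappa&0.1124&0.1307&0.1412&0.1460\\
 P&5.94&6.94&7.67&8.05
\end{array}
\]
The function $P$ is convex, and it is increasing for $r\ge1/4$. The derivative $\eta'=1+r-2r^{1/3}$ is convex, is negative at $1/4$, and vanishes at $1$. Thus $\eta$ decreases on $[1/4,1]$. In each of the last three rows we may therefore evaluate $\eta$ at the left endpoint, and $\kappa$ and $P$ at the right endpoint.

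For the first row, $\eta$ is concave on $[0,1/2]$, and its tangent at $1/4$ shows that $\eta\le0.0475$ there. On $[0.15,0.45]$ we have $P\le5.94$, since $P(0.15)<5.61$. Thus $\kappa P\le0.1124\cdot5.94<0.67$ on this interval. For $r\le0.15$, put $y=r^{1/3}\ge2r$. Then
\[
 \kappa=\frac{r(2+y)}{2(1+y+y^2)^2}\le\frac r{1+y}\le\frac r{1+2r},
 \qquad
 \kappa P\le\frac12+\frac{17r^2}{2(1+2r)}<0.65 .\qedhere
\]
\end{proof}

\subsection{Interpolation and median cancellation}

The last scalar estimate passes from $p=4/3$ to the larger exponents.

\begin{lemma}[Interpolation]\label{lem:interpolate}
Let $4/3<p\le2$, and write $p=\frac43\vartheta+2(1-\vartheta)$ with $0\le\vartheta<1$. For every agent,
\[
 A^{p/2}-R^{p/2}\le\vartheta\bigl(A^{2/3}-R^{2/3}\bigr)+(1-\vartheta)\zeta .
\]
\end{lemma}
\begin{proof}
Put $b=\sqrt A$ and $\rho=\sqrt R$, so that $b\le(1+\rho)/\sqrt2$. Define
\[
 G(t)=\frac{\vartheta t^{4/3}+(1-\vartheta)t^2-t^p}{1-\vartheta}.
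\]
By the weighted AM--GM inequality, $G\ge0$. The claim is equivalent to $G(\rho)-G(b)\le q^2$. If $b=0$, then $\rho=1$ and both sides vanish. Otherwise $q^2=(1-\rho^2)^2/(4b^2)$.

Suppose that $0<\rho\le1$. On $[4/3,2]$, the function $s\mapsto\rho^s$ has second derivative at most $\rho\log^2\rho\le(1-\rho)^2$. The error bound for linear interpolation gives
\[
 G(\rho)\le\tfrac29(1-\rho)^2\le\tfrac12(1-\rho)^2\le q^2 .
\]
If $\rho=0$, then $G(\rho)=0$.

Suppose that $\rho>1$. For $t\ge1$ we have $0\le G'(t)\le2t-2t^{p-1}\le2(t-1)$. The first inequality is convexity of $s\mapsto st^{s-1}$, and the second follows from $t^{1/3}\le t^{p-1}$. If $b\ge\rho$, then $G(\rho)\le G(b)$. If $b\le(1+\rho)/2$, then $G(\rho)\le(\rho-1)^2\le q^2$. In the remaining case, write $b=k(1+\rho)/2$ with $k>1$. Then $b-1\ge k(\rho-1)/2$, and
\[
 G(\rho)-G(b)\le(\rho-1)^2-(b-1)^2\le(\rho-1)^2\Bigl(1-\frac{k^2}4\Bigr)
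 \le\frac{(\rho-1)^2}{k^2}=q^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reference}(ii)]
Apply Lemma~\ref{lem:delete} with the second score and $S=\{i:z_i>\tau\}$. This gives
\[
 \sum_i(z_i-\tau)_+\le\sum_i\bigl(\min\{1,w_i\}-\tau\bigr)_+ .
\]
Multiply by $4/9$ and integrate over $\tau\ge\frac12+\frac{\sigma^2}8$. The result is
\begin{equation}\label{eq:psi-sum}
 \sum_i\psi\bigl(2z_i-1-\sigma^2/4\bigr)
 \le\sum_i\psi\bigl(\min\{1-\sigma^2/4,\;r_i^2-A_i\}\bigr)
 \le\sum_i\psi\bigl(\min\{1,D_i\}\bigr).
\end{equation}
The last step uses that $D_i=r_i^2-A_i$ unless $R_i=1+2A_i$, in which case $D_i\ge1$.

Since $\zeta_i\le z_i$ and $\psi$ is nonnegative and nondecreasing, Lemmas~\ref{lem:negative} and~\ref{lem:positive} give, for every agent,
\[
 \tfrac32\bigl(A_i^{2/3}-R_i^{2/3}\bigr)
 \le z_i+\psi\bigl(2z_i-1-\sigma^2/4\bigr)-\psi\bigl(\min\{1,D_i\}\bigr).
\]
Sum over $i$. The terms $z_i$ have nonpositive sum by Lemma~\ref{lem:count}, and so do the remaining terms by~\eqref{eq:psi-sum}. Thus $\sum_iA_i^{2/3}\le\sum_iR_i^{2/3}$.

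Also $\sum_i\zeta_i\le0$. Lemma~\ref{lem:interpolate} therefore gives $\sum_iA_i^{p/2}\le\sum_iR_i^{p/2}$ for all $4/3\le p\le2$. Finally, $A_i=a_i^2/2$ and $R_i\le r_i^2$.
\end{proof}

\section{From the Reference-point Inequality to Expected Cost}\label{sec:rotation}

For $p\le2$, Jensen's inequality converts root-mean-square distances into expected social cost. For $p>2$ it points the other way, and we need the distances to concentrate.

\begin{lemma}[Variance over a frame]\label{lem:variance}
If $F$ is square integrable on the unit sphere, then
\[
 \Var\sum_{j=1}^dF(u_j)\le2d\,\Var F(u_1).
\]
\end{lemma}
\begin{proof}
Given $u_1$, the vector $u_2$ is uniform on the unit sphere of $u_1^\perp$. Averaging over that sphere annihilates spherical harmonics of odd degree, and multiplies those of degree $2l$ by
\[
 (-1)^l\prod_{k=1}^l\frac{2k-1}{d+2k-3};
\]
see~\cite{groemer}. For $l\ge1$ this number has absolute value at most $1/(d-1)$. Each of the $d(d-1)$ covariances is therefore at most $\Var F(u_1)/(d-1)$.
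\end{proof}

\begin{proof}[Upper bounds in Theorem~\ref{thm:main}]
Take $o$ to be an optimal location, and translate it to the origin. For $4/3\le p\le2$, Jensen's inequality and Theorem~\ref{thm:reference}(ii) give
\[
 \E\,C_p(X;m)\le\Bigl(\sum_i\E|x_i-m|^p\Bigr)^{1/p}
 \le\Bigl(\sum_ia_i^p\Bigr)^{1/p}\le\sqrt2\,\OPT_p(X).
\]
The upper bound in (c) follows from $\E|x_i-m|\le a_i$ and Theorem~\ref{thm:reference}(i).

For (b), scale the profile so that $\frac1n\sum_ir_i^p=1$. Put
\[
 F_i(u)=d\bigl(\ip{x_i}u-f(u)\bigr)^2,\qquad
 W_i=|x_i-m|^2=\frac1d\sum_jF_i(u_j).
\]
At least half of the projections have absolute value at least $|f(u)|$, so $|f(u)|\le\frac2n\sum_k|\ip{x_k}u|$. For $s\ge2$ and uniform $u$, the $L^s$ norm of $\sqrt d\,\ip xu$ is at most $b_s|x|$, where $b_s$ is the $L^s$ norm of a standard Gaussian variable. Since $\frac1n\sum_kr_k\le1$, Minkowski's inequality bounds the $L^{s/2}$ norms of both $F_i$ and $W_i$ by $b_s^2(r_i+2)^2$. Lemma~\ref{lem:variance} then gives
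\[
 \Var W_i\le\frac{2b_4^4(r_i+2)^4}d .
\]
We have $\E W_i=a_i^2$ and
\[
 W_i^{p/2}-a_i^p\le\tfrac p2\,|W_i-a_i^2|\,W_i^{p/2-1}.
\]
By Cauchy--Schwarz and the moment bounds,
\[
 \E W_i^{p/2}\le a_i^p+B_p\,d^{-1/2}(r_i+2)^p ,
\]
where $B_p$ depends only on $p$. Average over $i$, and use Theorem~\ref{thm:reference}(i) together with $\frac1n\sum_i(r_i+2)^p\le3^p$. This yields
\[
 \frac{\E\,C_p(X;m)^p}{\OPT_p(X)^p}\le2^{p-1}+3^pB_p\,d^{-1/2}.
\]
Jensen's inequality and a $p$th root complete the proof.
\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}

Both constructions are known. The first is the usual one-dimensional example. The second is the profile of~\cite{barak,chan}; Lemma~\ref{lem:variance} shortens its analysis and improves the error term of~\cite{barak} from $O(d^{-1/2})$ to $O(1/d)$. Let $e_1,\dots,e_d$ be the standard basis.

\begin{proof}[Lower bounds in Theorem~\ref{thm:main}]
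For (b) and (c), place $N+1$ agents at $e_1$ and $N$ agents at $-e_1$. Every frame returns $e_1$, at cost $2N^{1/p}$. The origin has cost $(2N+1)^{1/p}$. The quotient tends to $2^{1-1/p}$ as $N\to\infty$.

For (a), let $1\le p\le2$. Place $N=L^4$ agents at each of $e_1$ and $-e_1$, and one agent at $Le_2$. Then $\OPT_p^p\le2N+L^p=2N(1+o(1))$ as $L\to\infty$. In direction $u$, the median is $L\ip u{e_2}$ clipped to the interval with endpoints $\pm\ip u{e_1}$. Almost surely, the output therefore converges to
\[
 m_\infty=\sum_j|\ip{u_j}{e_1}|\,\sgn\ip{u_j}{e_2}\,u_j ,
\]
which is a unit vector. Its first coordinate is $T=\sum_jF(u_j)$, where
\[
 F(u)=\ip u{e_1}\,|\ip u{e_1}|\,\sgn\ip u{e_2}.
\]
This function has mean zero and second moment $3/(d(d+2))$. By Lemma~\ref{lem:variance}, $\E T^2\le6/(d+2)$.

The distances from $m_\infty$ to the two clusters are $\sqrt{2\pm2T}$. Their $p$th-power mean is at least their average, which is
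\[
 \sqrt{1+\sqrt{1-T^2}}\ge\sqrt{2-T^2}\ge\sqrt2\,\bigl(1-T^2/3\bigr).
\]
Fatou's lemma now gives $\alpha_{p,d}\ge\sqrt2\,(1-\E T^2/3)\ge\sqrt2\,d/(d+2)$.
\end{proof}

\section{The Rotated Ratio and Fixed Axes}\label{sec:fixed}

The following examples show that the bounds above depend on the rotation. They follow the pattern of the fixed-axis examples in~\cite{gj,btc}.

\begin{proposition}\label{prop:fixed}
Let $p=4/3$ or $4<p<\infty$. There is a constant $c>\max\{\sqrt2,2^{1-1/p}\}$ such that the coordinate-wise lower median with fixed axes has ratio at least $c$ in all sufficiently large dimensions.
\end{proposition}
\begin{proof}
Appending zero coordinates changes no distance, so one profile for each $p$ suffices. Let $\mathbf 1$ be the all-ones vector. In both examples the output is $-\mathbf 1$. We compare it with the origin and measure lengths in units of $|\mathbf 1|$.

For $p>4$, place one agent at each of the $d$ points $e_j-\mathbf 1$, and $d-2$ agents at $\mathbf 1$. The $p$th power of the ratio is at least
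\[
 \frac{(d-2)\,2^p}{(d-2)+d(1-1/d)^{p/2}} .
\]
This exceeds $2^{p-1}$ when $(1-1/d)^{p/2}<1-2/d$, which holds for large $d$ because $p>4$.

For $p=4/3$, work in $\R^5$. Place one agent at each cyclic shift of $(-1,-1,-1,\frac65,\frac65)$, and one at $\frac13\mathbf 1$. The $p$th power of the cost of the output is
\[
 5(1.936)^{2/3}+(4/3)^{4/3}>9.23 .
\]
The $p$th power of the cost of the origin, multiplied by $2^{p/2}$, is
\[
 2^{2/3}\bigl(5(1.176)^{2/3}+3^{-4/3}\bigr)<9.22 .\qedhere
\]
\end{proof}

\section{Conclusion}

For every finite $p\ge4/3$, the approximation ratio of URCM converges to $\max\{\sqrt2,2^{1-1/p}\}$ as the dimension grows. The upper bound comes from a reference-point inequality that is valid in every dimension. It combines the median counts with a constraint that fixed axes do not impose: the median of any subset of the agents is a Lipschitz function of the direction.

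Three questions remain. The first is whether the bound $\sqrt2$ extends to $1\le p<4/3$, which includes Barak's conjecture. The threshold $4/3$ comes from our pointwise estimates, and we know of no profile on which the bound fails. The second is whether the error term in Theorem~\ref{thm:main}(b) can be removed for all $p>2$, as it can at $p=4$~\cite{hastings} and $p=\infty$~\cite{btc}. The third is the exact value of $\alpha_{p,d}$ for $p<2$ in a fixed dimension $d\ge3$.

\end{document}
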